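\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\reff}{r_{\mathrm{eff}}}
\newcommand{\roundB}[1]{\lfloor #1\rceil_B}
\newcommand{\opn}[1]{\|#1\|_{\mathrm{op}}}
\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Uniform Gaussian Limit in Post-Training Quantization:\\ A Short Proof by Symmetrization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The round-to-nearest reconstruction loss of a network layer depends on the scale of the quantization grid. For Gaussian weights and calibration data of effective rank at least of order $\log^8 d$, where $d$ is the width, von Berg, Datres, Knei{\ss}l and Kutyniok proved that the normalized loss is close to the distortion of a scalar Gaussian quantizer at all scales simultaneously. We give a short, self-contained proof. One symmetrization makes the error bilinear in two independent sign vectors. Summation by parts and L\'evy's reflection argument then remove the supremum over scales, and what remains is a Gaussian integral. The proof needs no net, no truncation, no union bound over scales and no Hanson--Wright inequality. It also gives an explicit bound that does not involve the width. As a consequence, at fixed bit-width, the loss converges uniformly if and only if the effective rank tends to infinity.
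\end{abstract}

\section{Introduction}
Post-training quantization (PTQ) compresses a network by moving its weights to a grid with few levels. The spacing of this grid, called the scale, is usually selected after looking at the weights. An approximation of the reconstruction loss can therefore guide the selection only if it holds for all scales at once.

\citet[Theorem~1]{vonberg2026} proved such an approximation for round-to-nearest (RTN) quantization of Gaussian weights. At a single scale, the loss is a quadratic form in independent centered variables, and its concentration is classical. The difficulty is uniformity. The rounding residuals jump as the scale varies, the jumps occur at random locations, and the calibration data couple the coordinates.

In this work, we avoid following the jumps. Rounding multiplies a weight $t$ by a function of $|t|/s$ that has bounded variation, and changing the scale $s$ does not change the order of the magnitudes $|t|$. Once the weights are sorted by magnitude, the residual vector at every scale is thus a bounded combination of the same partial sums. When the signs are random, L\'evy's inequality controls all these partial sums by the last one, which is the unquantized vector.

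\paragraph{Paper Roadmap.}
Section~\ref{sec:related} describes the earlier proof and the origin of our tools, and Section~\ref{sec:notation} fixes the setting. Section~\ref{sec:results} states the results, and Section~\ref{sec:limits} discusses their scope. Appendix~\ref{app:theory} contains complete proofs, including those of the two classical facts we use.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A short proof of the uniform limit.} We prove the theorem of \citet{vonberg2026} in full, for every bit-width $B\ge2$ and every width $d\ge2$, by estimating a single exponential moment (Theorem~\ref{thm:main}).
\item \textbf{The exact rank condition.} The same estimate shows that any diverging effective rank suffices for uniform convergence. This condition is also necessary (Corollary~\ref{cor:iff}).
\end{enumerate}

\section{Related Work}\label{sec:related}
\paragraph{The reconstruction loss as a function of the scale.}
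The scalar Gaussian distortion goes back to \citet{max1960}. \citet{amboage2026} minimize the RTN loss of a layer by using that it is piecewise quadratic in the scale. The uniform limit is due to \citet{vonberg2026}, whose proof is the only earlier one we know. It splits the loss in two. The diagonal part is treated with the Hanson--Wright inequality, a Lipschitz estimate, a truncation of the weights, a union bound over a net of scales, and a separate estimate for large scales. The off-diagonal part is treated with random signs, an enumeration of the rounding breakpoints, Lagrange interpolation between them, a second use of Hanson--Wright, and a second union bound. From that proof we keep the observation that the residual is odd, so that random signs can be inserted. None of the other steps is needed here.

\paragraph{Concentration of quadratic forms.}
Proofs of the Hanson--Wright inequality are given by \citet{rudelson2013} and \citet{ziemann2025}. Uniform versions \citep{krahmer2014,adamczak2015} take a supremum over deterministic matrices applied to one random vector. In our problem the matrix is fixed, while the vector depends discontinuously on the parameter.

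\paragraph{Symmetrization and maximal inequalities.}
Our ingredients are classical. Subtracting an independent copy and factoring the difference of squares is a standard route to the Gaussian decoupling inequality of \citet{arcones1993}, stated as Theorem~2.5 in \citet{krahmer2014}. In that setting the two factors are independent. After quantization they are not, but they can still be given independent signs. Sorting a symmetrized sample and applying L\'evy's inequality is a familiar way to bound empirical distribution functions, and its combination with summation by parts is standard for Bernoulli processes; see, e.g., \citet{bednorz2018}. Our contribution is to apply this device to each factor of the symmetrized loss, which removes the quantizer from the problem.

\section{Notation and Preliminaries}\label{sec:notation}
\paragraph{Notation.}
We write $\odot$ for the entrywise product, $e_1,\dots,e_d$ for the standard basis of $\R^d$, and $\opn{\cdot}$ and $\|\cdot\|_F$ for the operator and Frobenius norms. A \emph{sign vector} has independent coordinates, each uniform on $\{-1,1\}$. Scalar functions act on vectors entrywise, and logarithms are natural. A nonzero positive semidefinite matrix $H$ has effective rank $\reff(H):=\Tr(H)/\opn{H}$.

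\paragraph{Post-training quantization.}
Fix a bit-width $B\ge2$ and let $M_B:=2^{B-1}-1$. Clipped rounding and the RTN residual at scale $s>0$ are
\[
\roundB{t}:=\operatorname{sign}(t)\min\{\lfloor |t|+\tfrac12\rfloor,\,M_B\},
\qquad
r_s(t):=t-s\roundB{t/s}.
\]
The function $r_s$ is odd, and $|r_s(t)|\le|t|$ because $0$ lies on the grid. Since $r_s(t)$ is left-continuous in $s$, all suprema over scales below can be restricted to rational scales and are measurable. The bit-width enters our estimate only through
\[
V_B:=1+4\sum_{k=1}^{M_B}\frac1{2k-1}.
\]
This constant is $O(B)$. For the original theorem we need only the cruder bound
\begin{equation}\label{eq:V}
V_B\le1+4\sqrt{M_B}\le5\sqrt{M_B},
\end{equation}
which follows by summing $\frac1{2k-1}\le\frac1{\sqrt k+\sqrt{k-1}}=\sqrt k-\sqrt{k-1}$.

\section{Theoretical Results}\label{sec:results}
Let $\vartheta\in\R^d$ be the weights of one output channel, and let $X\in\R^{d\times N_c}$ be a fixed nonzero matrix of calibration activations. Put $A:=XX^\top/\Tr(XX^\top)$ and $\rho:=\reff(XX^\top)$. The eigenvalues of $A$ are nonnegative and sum to one, so
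\begin{equation}\label{eq:A}
\opn{A}=1/\rho,\qquad \|A\|_F^2\le\opn{A}\Tr A=1/\rho.
\end{equation}
The normalized loss, the Gaussian distortion and their uniform distance are
\[
\cE(s):=r_s(\vartheta)^\top A\,r_s(\vartheta),\qquad
\cE^\infty(s):=\E_{G\sim\cN(0,1)}\big[r_s(G)^2\big],\qquad
\Delta:=\sup_{s>0}|\cE(s)-\cE^\infty(s)|.
\]
The hypotheses of \citet{vonberg2026} are:
\begin{itemize}
\item[(H1)] $\vartheta\sim\cN(0,\Id_d)$;
\item[(H2)] $\rho\ge C_0\log^8d$, where $C_0>0$ is a fixed constant.
\end{itemize}

\subsection{Convergence to the limit}
We state a bound valid at every effective rank, followed by its specialization to (H2).

\begin{theorem}\label{thm:main}
Assume (H1). For every $B\ge2$, every nonzero $X$ and every $0<t\le1$,
\begin{equation}\label{eq:main}
\P\big(\Delta>4V_B^2\,t\big)\le 8\,e^{-\rho t^2/10}.
\end{equation}
In particular, if (H2) holds and $d\ge2$, then, with $c:=C_0/5000$,
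\begin{equation}\label{eq:original}
\P\Big(\Delta>\frac{2+12M_B}{\log d}\Big)
\le 8\,e^{-C_0\log^6d/1000}
\le 8\,M_B\,d\,e^{-c\log^2d}.
\end{equation}
\end{theorem}

The outer inequality in \eqref{eq:original} is Theorem~1 of \citet{vonberg2026}. Their proof takes $C_0=1$, for which our constants are $8$ and $1/5000$. We prove Theorem~\ref{thm:main} in Appendix~\ref{app:main}.

\subsection{The role of the effective rank}
The width does not appear in \eqref{eq:main}. Together with a lower bound obtained from very large scales, this determines when the limit holds. The proof is in Appendix~\ref{app:iff}.

\begin{corollary}\label{cor:iff}
Fix $B\ge2$ and assume (H1). Along any sequence of nonzero calibration matrices, $\Delta\to0$ in probability if and only if $\reff(XX^\top)\to\infty$.
\end{corollary}

\begin{remark}
\citet{vonberg2026} test the necessity of (H2) numerically. They see no clear convergence when $XX^\top$ is a projector of rank $8$ or of rank $\lceil\log d\rceil$. By Corollary~\ref{cor:iff}, convergence fails in the first case and holds in the second. It is hard to observe because $\lceil\log d\rceil\le12$ for $d\le65536$.
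\end{remark}

\section{Limitation and Future Work}\label{sec:limits}
The uniform limit rests on two properties of the quantizer: it is odd, and the ratio of its output to its input is a function of $|t|/s$ of bounded variation. The resulting rate $\rho^{-1/2}$ cannot be improved in general (Appendix~\ref{app:iff}). We have not optimized the numerical constants or the factor $V_B^2=O(B^2)$. Like the original theorem, our result concerns coordinatewise rounding of Gaussian weights. Methods with error compensation make each residual depend on other coordinates, so our symmetrization does not apply to them.

\subsection*{AI use statement}
The proofs and the text of this paper were produced by an AI system.

\begin{thebibliography}{99}
\bibitem[Adamczak(2015)]{adamczak2015}
R.~Adamczak. A note on the Hanson--Wright inequality for random vectors with dependencies. \emph{Electron. Commun. Probab.}, 20(72):1--13, 2015.

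\bibitem[Amboage et~al.(2026)]{amboage2026}
J.~Amboage, P.~Monteagudo-Lago, I.~Colbert, G.~Franco, and N.~Fraser. Optimal post-training quantization scales and where to find them. arXiv:2606.10890, 2026.

\bibitem[Arcones and Gin\'e(1993)]{arcones1993}
M.~A. Arcones and E.~Gin\'e. On decoupling, series expansions, and tail behavior of chaos processes. \emph{J. Theoret. Probab.}, 6:101--122, 1993.

\bibitem[Bednorz and Martynek(2018)]{bednorz2018}
W.~Bednorz and R.~Martynek. A L\'evy--Ottaviani type inequality for the Bernoulli process on an interval. arXiv:1812.05985, 2018.

\bibitem[Krahmer et~al.(2014)]{krahmer2014}
F.~Krahmer, S.~Mendelson, and H.~Rauhut. Suprema of chaos processes and the restricted isometry property. \emph{Comm. Pure Appl. Math.}, 67:1877--1904, 2014. arXiv:1207.0235.

\bibitem[Ledoux and Talagrand(1991)]{ledoux1991}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

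\bibitem[Max(1960)]{max1960}
J.~Max. Quantizing for minimum distortion. \emph{IRE Trans. Inform. Theory}, 6(1):7--12, 1960.

\bibitem[Rudelson and Vershynin(2013)]{rudelson2013}
M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.}, 18(82):1--9, 2013.

\bibitem[von Berg et~al.(2026)]{vonberg2026}
J.~von Berg, M.~Datres, C.~Knei{\ss}l, and G.~Kutyniok. Scale sensitivity in low-bit post-training quantization: Curvature of the quantization error landscape. arXiv:2609.37416, 2026.

\bibitem[Ziemann(2025)]{ziemann2025}
I.~Ziemann. An elementary proof of the Hanson--Wright inequality. arXiv:2509.00881, 2025.
\end{thebibliography}

\appendix
\section{Theory}\label{app:theory}

\subsection{Known results}
We use two textbook facts and include their proofs. The first is L\'evy's inequality \citep[Chapter~2]{ledoux1991}, in integrated form.

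\begin{lemma}\label{lem:levy}
Let $N$ be a seminorm on $\R^d$, let $a_1,\dots,a_d\in\R^d$, and let $S_k:=\sum_{i\le k}\xi_ia_i$ for a sign vector $\xi$. Then $\E\,e^{\max_kN(S_k)}\le2\,\E\,e^{N(S_d)}$.
\end{lemma}
\begin{proof}
For $t\ge0$, let $F_k$ be the event that $k$ is the first index with $N(S_k)>t$. Reversing the signs $\xi_{k+1},\dots,\xi_d$ preserves $F_k$ and the law of $\xi$, and it replaces $S_d$ by $2S_k-S_d$. These two vectors average to $S_k$, so on $F_k$ at least one of them has seminorm above $t$. Hence $\P(F_k)\le2\P(F_k,\ N(S_d)>t)$. Sum over $k$ and use $\E e^Y=1+\int_0^\infty e^t\,\P(Y>t)\,dt$ for $Y\ge0$.
\end{proof}

The second is the Laplace transform of a Gaussian quadratic form.

\begin{lemma}\label{lem:gauss}
If $g\sim\cN(0,\Id_n)$ and $T\in\R^{n\times n}$ has $\opn{T}\le\frac14$, then $\E\,e^{g^\top Tg}\le e^{\Tr T+2\|T\|_F^2}$.
\end{lemma}
\begin{proof}
Replacing $T$ by its symmetric part preserves the form and the trace and increases neither norm. For symmetric $T$ with eigenvalues $\tau_i$, the expectation equals $\prod_i(1-2\tau_i)^{-1/2}$, and $-\frac12\log(1-2\tau)\le\tau+2\tau^2$ for $|\tau|\le\frac14$.
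\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Write $V:=V_B$. The next lemma removes the supremum over scales and the quantizer together.

\begin{lemma}\label{lem:remove}
For every $x\in\R^d$, every seminorm $N$ on $\R^d$ and a sign vector $\xi$,
\[
\E\exp\Big(\sup_{s>0}N\big(\xi\odot r_s(x)\big)\Big)\le2\,\E\exp\big(V\,N(\xi\odot x)\big).
\]
\end{lemma}
\begin{proof}
We have $r_s(t)=t-t\,q(|t|/s)$, where $q(u):=\roundB{u}/u$ for $u>0$ and $q(0):=0$. The function $q$ vanishes near $0$ and tends to $0$ at infinity. It jumps up by $2/(2k-1)$ at $u=k-\frac12$ for $k=1,\dots,M_B$, and is nonincreasing on each of the intervals these points delimit. Its total variation is therefore twice the sum of its jumps, which is $V-1$.

Relabel the coordinates so that $|x_1|\ge\dots\ge|x_d|$, and put $S_k:=\sum_{i\le k}\xi_ix_ie_i$. These vectors do not depend on $s$, and $S_d=\xi\odot x$. With $q_k:=q(|x_k|/s)$ and $q_{d+1}:=q(0)=0$, summation by parts gives
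\[
\xi\odot r_s(x)=S_d-\sum_{k=1}^d(q_k-q_{k+1})S_k .
\]
The arguments of $q$ are ordered, so $\sum_k|q_k-q_{k+1}|\le V-1$. Thus $N(\xi\odot r_s(x))\le V\max_kN(S_k)$ for every $s>0$. Now apply Lemma~\ref{lem:levy} to the seminorm $VN$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that
\begin{equation}\label{eq:mgf}
\E\,e^{\mu\Delta/(4V^2)}\le8\,e^{5\mu^2/(2\rho)}\qquad\text{for }0<\mu\le\rho/4 .
\end{equation}

\emph{Step 1: symmetrization.}
Since $r_s$ is odd, the coordinates of $r_s(\vartheta)$ are independent and centered, with variance $\cE^\infty(s)$. As $\Tr A=1$, this gives $\E\,\cE(s)=\cE^\infty(s)$. Let $\vartheta'$ be an independent copy of $\vartheta$, and put
\[
u_s:=r_s(\vartheta)-r_s(\vartheta'),\qquad v_s:=r_s(\vartheta)+r_s(\vartheta').
\]
Because $A$ is symmetric, $u_s^\top Av_s$ is the loss of $\vartheta$ minus the loss of $\vartheta'$. Hence
\begin{equation}\label{eq:copy}
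\Delta=\sup_s\big|\E_{\vartheta'}[u_s^\top Av_s]\big|\le\E_{\vartheta'}\sup_s|u_s^\top Av_s|.
\end{equation}
Replacing the pair $(\vartheta_i,\vartheta_i')$ by $(\vartheta_i',\vartheta_i)$ reverses the sign of the $i$th coordinate of $u_s$ and leaves $v_s$ unchanged. Replacing it by $(-\vartheta_i',-\vartheta_i)$ reverses the sign of the $i$th coordinate of $v_s$ and leaves $u_s$ unchanged. Both replacements preserve the law of $(\vartheta,\vartheta')$, and they act in this way for all $s$ at once. So if $\xi,\eta$ are sign vectors, independent of each other and of $(\vartheta,\vartheta')$, then
\[
\sup_s|u_s^\top Av_s|\ \overset{\mathrm{law}}{=}\ \sup_s\big|(\xi\odot u_s)^\top A(\eta\odot v_s)\big|\ \le\ \sum_{x,y}Z_{x,y},
\]
where $(x,y)$ runs over the four pairs in $\{\vartheta,\vartheta'\}^2$ and
\[
Z_{x,y}:=\sup_{s,s'>0}\big|(\xi\odot r_s(x))^\top A\,(\eta\odot r_{s'}(y))\big|.
\]
Jensen's inequality, applied to \eqref{eq:copy} and then to the average of four terms, yields
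\begin{equation}\label{eq:step1}
\E\,e^{\mu\Delta/(4V^2)}\le\frac14\sum_{x,y}\E\,e^{\mu Z_{x,y}/V^2}.
\end{equation}

\emph{Step 2: removing the scales.}
Put $Y_{x,y}:=(\xi\odot x)^\top A(\eta\odot y)$. Two applications of Lemma~\ref{lem:remove} give
\begin{equation}\label{eq:step2}
\E\,e^{\mu Z_{x,y}/V^2}
\le2\,\E\exp\Big(\frac\mu V\sup_{s'}\big|(\xi\odot x)^\top A(\eta\odot r_{s'}(y))\big|\Big)
\le4\,\E\,e^{\mu|Y_{x,y}|}.
\end{equation}
The first is conditional on $(\vartheta,\vartheta',\eta)$, with the seminorm $z\mapsto\mu V^{-2}\sup_{s'}|z^\top A(\eta\odot r_{s'}(y))|$, which is finite because $|r_{s'}(t)|\le|t|$. The second is conditional on $(\vartheta,\vartheta',\xi)$, with the seminorm $z\mapsto\mu V^{-1}|(\xi\odot x)^\top Az|$.

\emph{Step 3: a Gaussian integral.}
Let $g:=(\vartheta,\vartheta')\sim\cN(0,\Id_{2d})$. Then $Y_{x,y}=g^\top Tg$, where one of the four $d\times d$ blocks of $T$ is $\diag(\xi)A\diag(\eta)$ and the others vanish. The matrix $T$ has the same operator and Frobenius norms as $A$, and its trace is either $0$ or $\sum_i\xi_i\eta_iA_{ii}$. By \eqref{eq:A}, we can apply Lemma~\ref{lem:gauss} to $\pm\mu T$ with the signs fixed. Averaging over the signs and using $\cosh a\le e^{a^2/2}$, we obtain
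\[
\E\,e^{\pm\mu Y_{x,y}}\le e^{2\mu^2\|A\|_F^2}\prod_{i=1}^d\cosh(\mu A_{ii})\le e^{5\mu^2\|A\|_F^2/2}\le e^{5\mu^2/(2\rho)}.
\]
Thus $\E\,e^{\mu|Y_{x,y}|}\le2e^{5\mu^2/(2\rho)}$. Together with \eqref{eq:step1} and \eqref{eq:step2}, this proves \eqref{eq:mgf}.

\emph{Conclusion.}
For $0<t\le1$, Markov's inequality and \eqref{eq:mgf} with $\mu=\rho t/5$ give
\[
\P(\Delta>4V^2t)\le8\,e^{-\mu t+5\mu^2/(2\rho)}=8\,e^{-\rho t^2/10},
\]
which is \eqref{eq:main}. For \eqref{eq:original}, take $t=1/(10\log d)$, which is less than $1$ for $d\ge2$. By \eqref{eq:V}, by (H2), and since $\log^4d\ge\log^42>\frac15$,
\[
4V^2t\le\frac{10M_B}{\log d}\le\frac{2+12M_B}{\log d},
\qquad
\frac{\rho t^2}{10}\ge\frac{C_0\log^6d}{1000}\ge\frac{C_0\log^2d}{5000}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:iff}}\label{app:iff}
\begin{proof}
If $\rho\to\infty$, then $\Delta\to0$ in probability by \eqref{eq:main}. For the converse, note that $r_s(t)=t$ whenever $s>2|t|$. As $s\to\infty$, we therefore have $\cE(s)\to\vartheta^\top A\vartheta$ and, by dominated convergence, $\cE^\infty(s)\to1$. Hence
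\begin{equation}\label{eq:lower}
\Delta\ge|\vartheta^\top A\vartheta-1|.
\end{equation}
Diagonalizing $A$, write $\vartheta^\top A\vartheta=G^2/\rho+R$, where $G\sim\cN(0,1)$ is independent of $R$. Given $R$, the inequality $|\vartheta^\top A\vartheta-1|\le1/(8\rho)$ confines $G^2$ to an interval of length $\frac14$. The density of $G^2$ decreases on $(0,\infty)$, so this has probability at most $\P(G^2\le\frac14)\le(2\pi)^{-1/2}<\frac12$. Thus $\P(\Delta>1/(8\rho))\ge\frac12$, and $\Delta$ cannot tend to zero in probability if $\rho$ is bounded along a subsequence.
\end{proof}

When $XX^\top$ is an orthogonal projector of rank $k$, we have $\rho=k$, and the right side of \eqref{eq:lower} has the law of $|\chi_k^2/k-1|$. By the central limit theorem this is of order $k^{-1/2}$, which matches the rate in \eqref{eq:main}.

\end{document}
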